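# PadéVote: The Optimal Error Floor of Majority Vote with $q$ Symbols and $b$ Examples on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority vote over compressed gradients saves communication in both directions, but on heterogeneous data it stalls at a nonzero gradient norm. For *TernaryVote* (Jin et al., 2024) with $M$ workers, the published bounds on this error floor are $\mathcal O(1/\sqrt M)$ with mini-batches and $\mathcal O(1/M)$ with exact gradients. In this paper, we determine how far the floor can be lowered by changing the compressor while keeping the vote. If each worker sends one of $q$ integers per coordinate, computed from $b$ examples, the optimal order is $M^{-r}$ with $r=\min\{q-1,b\}$. A differentially private compressor built from Padé approximants attains this order. The lower bound matches in both $M$ and the noise level, up to a factor depending only on $r$, and applies even if the compressor knows $M$ within a factor of two. In particular, one extra term in the ternary compressor lowers its floor from order $1/M$ to order $1/M^2$, which is optimal for three symbols.

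## 1. Introduction

In distributed training with majority vote, each worker turns every gradient coordinate into a small integer, and the server moves the model according to the sign of the sum (Bernstein et al., 2019). The server needs no optimizer state, and its broadcast is as short as the workers' messages. However, the sign of a sum follows its median rather than its mean. When the workers hold different data, the iterates can settle at a point that is not stationary, however small the learning rate is.

Jin et al. (2024) proposed *TernaryVote*, which applies a three-symbol compressor to the average of a mini-batch of clipped gradients. They showed that both the third symbol and the mini-batch amplify privacy. Their Theorem 5 bounds the error floor by $\mathcal O(1/\sqrt M)$, as for binary votes, and their Appendix C states $\mathcal O(1/M)$ for exact gradients. This leaves open whether these two resources can also improve accuracy, and by how much.

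We show that they can, provided that they are increased together. Let gradient coordinates lie in $[-c,c]$, let $d$ be the dimension, and let $V$ be the variance of one rescaled vote. For large $M$, the optimal floor in the $\ell_1$ norm is of order
$$cd\left(\frac{c^2}{VM}\right)^{r},\qquad r=\min\{q-1,b\}.\tag{1}$$
The reason lies in the odd cumulants of a vote. Those that are proportional to the local gradient cancel across workers at a stationary point. It is possible to make the first $r$ of them proportional, but not the first $r+1$.

**Our contributions.**

- We construct *PadéVote*, which attains (1) with a non-asymptotic convergence bound. In the high-privacy limit, its Rényi privacy at any fixed order matches that of the Gaussian mechanism with the same variance.
- We add one term to the ternary compressor and obtain a floor of $\mathcal O(1/M^2)$ at any fixed sparsity ratio $A/B\le1/2$.
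- We prove that (1) is a lower bound for every compressor with nonzero gain, biased or not. It holds on convex problems, for every constant learning rate and horizon, and for some $M$ in every sufficiently large window $[N,2N]$.
- For sign-symmetric compressors tuned to the exact value of $M$, we show that the floor remains polynomial in $1/M$. For $r\le2$, which covers all binary and ternary votes, tuning does not improve the exponent.

## 2. Related Work

**Majority Vote on Heterogeneous Data**: Chen et al. (2020) traced the failure of signSGD to the gap between median and mean, and closed the gap with noise that grows with the horizon. Randomized signs were studied by Jin et al. (2020). At a fixed noise level, Xiang & Su (2023) and Jiang et al. (2024; 2025) obtain floors of order $1/\sqrt M$. Floors can be avoided by changing the server, either by randomizing its sign (Jiang et al., 2024; 2025) or by letting it track the gradient (Jiang et al., 2026). We keep the server fixed, and we know of no published floor below order $1/M$ in this setting.

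The closest lower bound is due to Jiang et al. (2026). They show a positive floor for the stochastic-sign compressor with three workers whose means are $(x,x,-2x)$. We use the same triple, and Lemma 5 is a variant of their telescoping argument. Our bounds range over compressors and give the dependence on $M$.

**Discrete Private Mechanisms**: The ternary compressor is due to Jin et al. (2023). The Poisson binomial mechanism (Chen et al., 2022) sends a sum of conditionally independent bits. Our compressor also sends a sum of bits, but correlates them.

**Classical Tools**: The link between odd cumulants and the median of a lattice sum comes from Edgeworth theory (Kolassa & McCullagh, 1990; Buhler et al., 2017). The nearly linear phase of Padé polynomials is the principle of the Bessel filter (Thomson, 1949), and Lemma 3 reproves the facts about it that we need. Powers of a mean are estimated with U-statistics (Hoeffding, 1948).

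## 3. Problem Setup and Preliminaries

### 3.1 Problem Setup

The $M$ workers minimize $F=\frac1M\sum_m f_m$ over $\mathbb R^d$, where $f_m(\boldsymbol w)=\mathbb E_{s\sim\mathcal D_m}l(\boldsymbol w;s)$. The distributions $\mathcal D_m$ may differ arbitrarily.

**Assumption 1** (Lower bound). $F\ge F^*$ for some constant $F^*$.

**Assumption 2** (Smoothness). $F(\boldsymbol y)\le F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\frac L2\|\boldsymbol y-\boldsymbol x\|_2^2$ for all $\boldsymbol x,\boldsymbol y$.

**Assumption 3** (Gradient bound). The per-example gradients of worker $m$ lie in $[-c,c]^d$ and have mean $\nabla f_m$.

### 3.2 Privacy Measure

As in Theorem 3 of Jin et al. (2024), we compare one round's messages on two mini-batches that differ in one example. We use the Rényi divergence of order $\alpha>1$ (Mironov, 2017) and $\mu$-GDP (Dong et al., 2022). The latter requires the two message laws to be at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

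Two published facts are needed. A composition of $d$ mechanisms that are $\mu$-GDP is $\sqrt d\,\mu$-GDP (Dong et al., 2022). An $(\epsilon,0)$-DP mechanism is $\sqrt{\pi/2}\,\epsilon$-GDP (Liu et al., 2022, Theorem 5.1).

### 3.3 Gradient Compression

**Definition 1 (Compressor).** A compressor is a randomized map $\mathcal C:[-c,c]^b\to\mathcal Z$, where $\mathcal Z$ is a set of $q\ge2$ integers. Its *gain* and *noise level* are
$$G=\frac{\mathbb E\,\mathcal C(c,\dots,c)-\mathbb E\,\mathcal C(-c,\dots,-c)}2,\qquad V=\frac{c^2}{G^2}\sup\operatorname{Var}\mathcal C(\boldsymbol g),$$
where the supremum is over inputs $\boldsymbol g$ with i.i.d. entries. It is *$\gamma$-regular* if $|G|\ge\gamma$ and every symbol has probability at least $\gamma$ when $\boldsymbol g$ is uniform on $\{\pm c\}^b$. It is *sign-symmetric* if $\mathcal C(-\boldsymbol g)$ has the law of $-\mathcal C(\boldsymbol g)$.

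Our lower bounds use only inputs in $\{\pm c\}^b$. After discarding the symbols that never occur on these inputs, every compressor with $G\ne0$ is $\gamma$-regular for some $\gamma>0$.

The compressor of *TernaryVote* outputs $\pm1$ with probability $(A\pm\bar g)/(2B)$ and $0$ otherwise, where $\bar g$ is the batch average. It has $G=c/B$ and $V=AB$.

### 3.4 The Overall Distributed Learning Process

In round $t$, each worker draws $b$ fresh i.i.d. examples. It applies $\mathcal C$ to each coordinate of their gradients, with independent randomness, and sends the result $\boldsymbol Z_m^{(t)}$. With $sign(0)=0$, the server sets
$$\boldsymbol w^{(t+1)}=\boldsymbol w^{(t)}-\eta\, sign\Big(\sum_m\boldsymbol Z_m^{(t)}\Big).$$
Accuracy is measured by $\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w^{(t)})\|_1$. The error floor is the part that persists as $T\to\infty$.

## 4. The Proposed Mechanisms

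For a vector $\boldsymbol x$, let $U_k(\boldsymbol x)$ be the average of $\prod_{j\in I}x_j$ over all index sets $I$ of size $k$, with $U_0=1$. Let
$$P(z)=\sum_{k=0}^rp_kz^k,\qquad p_k=\binom rk\frac{2^k(2r-k)!}{(2r)!}\le\frac1{k!}.$$
The ratio $P(z)/P(-z)$ is the diagonal Padé approximant of $e^{2z}$.

**Definition 2 (Padé Compressor).** Let $1\le r\le b$ and $0<\lambda\le1/2$. Draw $\boldsymbol\xi\in\{\pm1\}^r$ with probability
$$2^{-r}\sum_{k=0}^rp_k\lambda^k\,U_k(\boldsymbol g/c)\,U_k(\boldsymbol\xi),\tag{2}$$
and output $Z=\xi_1+\dots+\xi_r$. *PadéVote* is the process of Section 3.4 with this compressor.

The sum in (2) is at least $2-e^\lambda>0$ and has average one over $\boldsymbol\xi$, so (2) is a distribution. The output takes $r+1$ values. If the inputs are i.i.d. with mean $u$, then $\mathbb EU_k(\boldsymbol g/c)=(u/c)^k$. With $x=\lambda u/c$, this gives
$$\mathbb Ee^{itZ}=\sum_kp_k(ix\sin t)^k(\cos t)^{r-k}=(\cos t)^rP(ix\tan t).\tag{3}$$
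Hence $\mathbb EZ=x$ and $\operatorname{Var}Z=r-x^2/(2r-1)$. The compressor is sign-symmetric and $\min\{\lambda,2^{-r}\}$-regular, with $V=rc^2/\lambda^2$.

For $r=1$ this is the stochastic-sign compressor. For $r=2$, the variable $Z/2$ is the case $B=2A$ of the following family.

**Definition 3 (Corrected Ternary Compressor).** Let $b\ge2$ and $B\ge2A\ge4c$. Output $\pm1$ with probability
$$\frac{A\pm\bar g}{2B}+\frac{c^2}{3B^2}U_2(\boldsymbol g/c),$$
and $0$ otherwise. For this compressor we write $\lambda=c/A$.

The correction leaves the mean unchanged, and the noise level is still $V=AB$.

### 4.1 Privacy of the Compressors

**Theorem 1.** There is an absolute constant $C$ such that, for either compressor and every $\alpha>1$, the Rényi divergence between the $d$-dimensional messages on neighboring batches is at most
$$e^{C\alpha\lambda}\cdot\frac{2\alpha dc^2}{b^2V}.$$
Moreover, the Padé compressor is $\mu$-GDP with $\mu=12\lambda\sqrt d/b$.

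**Remark 1.** The quantity $2\alpha dc^2/(b^2V)$ is the worst-case divergence for adding $\mathcal N(0,VI)$ to the batch average. Thus the $\sqrt d/b$ scaling of *TernaryVote* is retained.

**Remark 2 (Sampling without Replacement).** The proofs use only that $U_k(\boldsymbol g/c)$ has mean $(u/c)^k$, lies in $[-1,1]$, and moves by at most $2k/b$ when one example changes. These properties can also be met by a batch drawn without replacement from a dataset of known size. Draw $k$ independent dataset indices and assign the distinct ones to distinct random batch positions. Then replace $U_k$ by the expected product of the $k$ resulting entries of $\boldsymbol g/c$, given the batch.

### 4.2 Convergence Results

Throughout this subsection, Assumptions 1–3 hold and
$$\eta=\frac1{\sqrt{TLd}},\qquad \varepsilon_T=\Big(F(\boldsymbol w^{(0)})-F^*+\frac12\Big)\sqrt{\frac{Ld}T},\qquad\sigma=\sqrt{\frac VM}.$$

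**Theorem 2 (Convergence of *PadéVote*).** There is an absolute constant $C_0$ such that, for all $M\ge\max\{3,C_0\lambda^2\}$,
$$\mathcal E_T\le16\varepsilon_T+4\sqrt{d\sigma\varepsilon_T}+2cd\left(\frac{C_0\,rc^2}{VM}\right)^r.$$

**Remark 3.** The second term is of order $(MT)^{-1/4}$, which is the usual linear speedup. Two bits per coordinate and three examples give a floor of order $M^{-3}$. Three bits and seven examples give $M^{-7}$.

**Remark 4 (High-Privacy Regime).** When $\sigma\ge c$, inequality (6) below bounds the average of $\mathbb E\|\nabla F\|_2^2$ by $\mathcal O(\sqrt{V/(MT)}+(VM)^{-2r})$. Theorem 6 of Jin et al. (2024) gives $\mathcal O(B/\sqrt T+1/B)$, where $B$ is proportional to $\sqrt V$ at fixed sparsity.

**Theorem 3 (Convergence with the Corrected Ternary Compressor).** There is a constant $C$, depending only on $A/c$ and $B/c$, such that for all $M\ge C$,
$$\mathcal E_T\le C\Big(\varepsilon_T+\sqrt{d\sigma\varepsilon_T}+\frac{cd}{M^2}\Big).$$

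## 5. Lower Bounds

In this section, $r=\min\{q-1,b\}$. We say that a compressor *stalls at level $\delta$ with $M$ workers* if the following holds for every $d$ and $L>0$. There is a convex problem satisfying Assumptions 1–3, with $F(\boldsymbol w^{(0)})-F^*=dc^2/(8L)$, on which $\mathcal E_T\ge d\delta$ for every $\eta>0$ and every $T\ge1$.

**Theorem 4 (Optimality of *PadéVote*).** There is a constant $a_r>0$, depending only on $r$, with the following property. Fix $\mathcal Z$, $b$ and $\gamma>0$, and let $N\ge N_0(\mathcal Z,b,\gamma)$. For every $\gamma$-regular compressor there is an $M\in[N,2N]$ such that, with $M$ workers, it stalls at level
$$a_r\,c\left(\frac{c^2}{VM}\right)^r.$$

**Remark 5.** Theorems 2 and 4 match up to a factor depending only on $r$, for every $V\ge4rc^2$. The compressor may be chosen after $N$ is known. The hard problem is the estimation of a median, with only two types of workers.

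**Remark 6 (The Cost of Averaging the Batch).** The output probabilities of the original ternary compressor are affine in $\bar g$. On i.i.d. inputs, its output therefore has the same law as for $b=1$. Theorem 4 then gives a floor of at least $a_1dc^3/(ABM)$, whatever the batch size. To benefit from the third symbol, the vote must depend nonlinearly on the examples.

The next result removes the window.

**Theorem 5 (Compressors Tuned to $M$).** There are finite exponents $e(r)$, with $e(1)=1$ and $e(2)=2$, such that the following holds. For all $\mathcal Z,b,\gamma$ there are $a>0$ and $M_0$ such that, for every $M\ge M_0$, every sign-symmetric $\gamma$-regular compressor stalls at level $acM^{-e(r)}$ with $M$ workers.

## 6. Limitation

The lower bounds concern a common memoryless compressor, independent workers, and the deterministic vote. They are asymptotic in $M$ at fixed $\gamma$, and their thresholds are not explicit. For $r\ge3$, we do not determine the best exponent when $M$ is known exactly. The gains for $r\ge2$ require honest workers, since one worker that misreports its data can already shift the average gradient by order $c/M$ per coordinate. We assume full participation and report no experiments.

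## 7. Conclusion

With $q$ symbols and $b$ examples, the optimal error floor of majority vote has exponent $\min\{q-1,b\}$ in the number of workers. *TernaryVote* has the resources for exponent two, and a single U-statistic added to its compressor achieves it.

## References

Bernstein, J., Zhao, J., Azizzadenesheli, K., and Anandkumar, A. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

Buhler, J. P., Gamst, A. C., Graham, R. L., and Hales, A. W. Explicit error bounds for lattice Edgeworth expansions. arXiv:1710.08845, 2017.

Chen, W.-N., Özgür, A., and Kairouz, P. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022.

Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. *NeurIPS*, 2020.

Dong, J., Roth, A., and Su, W. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 2022.

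Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Jiang, W., Yang, S., Yang, W., and Zhang, L. Efficient sign-based optimization: Accelerating convergence via variance reduction. *NeurIPS*, 2024.

Jiang, W., Yu, D., Yang, S., Yang, W., Li, Z., and Zhang, L. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091, 2025.

Jiang, W., Li, Z., and Zhang, L. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.

Jin, R., Huang, Y., He, X., Dai, H., and Wu, T. Stochastic-sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.

Jin, R., Su, Z., Zhong, C., Zhang, Z., Quek, T., and Dai, H. Breaking the communication-privacy-accuracy tradeoff with $f$-differential privacy. *NeurIPS*, 2023.

Jin, R., Gu, Y., Yue, K., He, X., Zhang, Z., and Dai, H. TernaryVote: Differentially private, communication efficient, and Byzantine resilient distributed optimization on heterogeneous data. arXiv:2402.10816, 2024.

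Kolassa, J. E. and McCullagh, P. Edgeworth series for lattice distributions. *Annals of Statistics*, 1990.

Liu, Y., Sun, K., Jiang, B., and Kong, L. Identification, amplification and measurement: A bridge to Gaussian differential privacy. arXiv:2210.09269, 2022.

Mironov, I. Rényi differential privacy. *IEEE CSF*, 2017.

Thomson, W. E. Delay networks having maximally flat frequency characteristics. *Proceedings of the IEE, Part III*, 1949.

Xiang, M. and Su, L. Distributed non-convex optimization with one-bit compressors on heterogeneous data: Efficient and resilient algorithms. arXiv:2210.00665v2, 2023.

## A. Proofs of Theoretical Results

### A.1 Proof of Theorem 1

Fix one coordinate. For the Padé compressor, let $f,f'$ be the densities of $\boldsymbol\xi$ under the two batches, relative to the uniform law. Both are at least $2-e^\lambda$. Since $U_k$ moves by at most $2k/b$, we have $|f-f'|\le2\lambda e^\lambda/b$. The log-likelihood ratio is therefore bounded in absolute value by
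$$\epsilon_0=\frac{2\lambda e^\lambda}{b(2-e^\lambda)}\le\frac{9.4\lambda}b.$$
The facts in Section 3.2 now give the GDP claim.

Under the uniform law, the $U_k(\boldsymbol\xi)$ are orthogonal, with squared norms $1/\binom rk\le k/r$ for $k\ge1$. Thus the $\chi^2$-divergence satisfies
$$\chi^2\le\frac1{2-e^\lambda}\cdot\frac{4\lambda^2}{rb^2}\sum_{k\ge1}\frac{k\lambda^{2k-2}}{((k-1)!)^2}\le e^{C\lambda}\frac{4c^2}{b^2V}.\tag{4}$$

For the corrected ternary compressor, each nonzero symbol has probability at least $\frac A{2B}(1-\frac{7\lambda}6)$, and this probability moves by at most $\frac c{Bb}(1+\frac{2\lambda}3)$. The probability of zero is at least $1/3$ and moves by at most $\frac{4\lambda c}{3Bb}$. Hence $\epsilon_0=\mathcal O(\lambda/b)$, and the final bound in (4) holds again.

In both cases, write the likelihood ratio as $1+\Delta$, with $\mathbb E\Delta=0$. Taylor's theorem gives $\mathbb E(1+\Delta)^\alpha\le1+\frac{\alpha(\alpha-1)}2\chi^2e^{\alpha\epsilon_0}$. The Rényi divergence is thus at most $\frac\alpha2\chi^2e^{\alpha\epsilon_0}$. It adds over coordinates and does not increase under post-processing. ∎

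### A.2 Proof of Theorem 2

Fix one coordinate. Let $u_m$ be the mean input of worker $m$, let $\bar u=\frac1M\sum_mu_m$, and let $S$ be the sum of the votes. We call $D=\mathbb E\,sign(S)$ the *drift*. We need three lemmas.

**Lemma 1.** Suppose that $S$ has finite support in $h\mathbb Z$ or in $h/2+h\mathbb Z$. Then
$$D=\frac2\pi\int_0^{\pi/h}\operatorname{Im}\big(\mathbb Ee^{itS}\big)\Lambda(t)\,dt,$$
where $\Lambda(t)=\frac h2\cot\frac{ht}2$ in the first case and $\Lambda(t)=\frac h2/\sin\frac{ht}2$ in the second. In both cases, $0\le t\Lambda(t)\le\pi/2$, and $t\Lambda(t)\to1$ as $t\to0$.

*Proof.* Rescale to $h=2$. The Dirichlet kernel gives $\int_0^{\pi/2}\frac{\sin jt}{\sin t}dt=\frac\pi2sign(j)$ for odd $j$. For even $j$, average the identities for $j-1$ and $j+1$. ∎

**Lemma 2.** Let $a>0$ and $0\le\delta\le\sigma/2$. Suppose that, for all input laws,
$$sign(\bar u)\,D\ge a\big(\min\{1,|\bar u|/\sigma\}-\delta/\sigma\big).\tag{5}$$
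Then $\mathcal E_T\le2\varepsilon_T/a+\sqrt{2d\sigma\varepsilon_T/a}+2d\delta$.

*Proof.* Let $\Psi(u)=|u|\min\{\sigma,|u|\}$. Treating $|\bar u|\le\sigma$ and $|\bar u|>\sigma$ separately, (5) gives $\bar uD\ge\frac a{2\sigma}(\Psi(\bar u)-\delta^2)$. By smoothness, the conditional expected change of $F$ in one round is at most $-\eta\sum_i\nabla_iF\cdot D_i+Ld\eta^2/2$. Telescoping yields
$$\frac1T\sum_{t<T}\sum_{i=1}^d\mathbb E\,\Psi\big(\nabla_iF(\boldsymbol w^{(t)})\big)\le\frac{2\sigma\varepsilon_T}a+d\delta^2.\tag{6}$$
Now use $|u|\le\Psi(u)/\sigma+\sqrt{\Psi(u)}$ and the Cauchy–Schwarz inequality. ∎

**Lemma 3.** Define the polynomial $\rho$ by $\rho(y^2)=|P(iy)|^2$ for real $y$. For $z\ge0$ we have $1\le\rho(z)\le(1+z)^r$, and $\rho(x^2z)/(1+z)^r$ is nonincreasing in $z$ whenever $|x|\le1$. The continuous argument vanishing at $y=0$ satisfies
$$|\arg P(iy)-y|\le|y|^{2r+1}.$$

*Proof.* Comparing coefficients shows that $zP''-2(r+z)P'+2rP=0$. Hence $Y(y)=e^{-iy}P(iy)$ solves $Y''=\frac{2r}yY'-Y$. It follows that
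$$(|Y|^2)''=2|Y'|^2+\tfrac{2r}y(|Y|^2)'-2|Y|^2,\qquad(|Y'|^2)'=\tfrac{4r}y|Y'|^2-(|Y|^2)'.$$
Write $|Y|^2=\sum_k\rho_ky^{2k}$, with $\rho_0=1$. By the second identity, the coefficient of $y^{2k}$ in $|Y'|^2$ is $k\rho_k/(2r-k)$. The first identity then gives, for $k<r$,
$$(k+1)\rho_{k+1}=\frac{2(r-k)\rho_k}{(2r-2k-1)(2r-k)}\in\big(0,(r-k)\rho_k\big].$$
Thus $\rho\ge1$ and $(1+z)\rho'\le r\rho$ for $z\ge0$, which proves the claims about $\rho$.

Next, $W=\operatorname{Im}(\bar YY')$ satisfies $W'=\frac{2r}yW$. It also equals $\operatorname{Re}(\overline{P(iy)}P'(iy))-|P(iy)|^2$, whose leading coefficient is $-p_r^2$. So $W=-p_r^2y^{2r}$, and $|(\arg Y)'|=|W|/|Y|^2\le y^{2r}$. ∎

*Proof of Theorem 2.* By symmetry, assume $\bar u\ge0$. Put $n=rM$, $x_m=\lambda u_m/c$ and $s=\sum_mx_m$, so that $s/\sqrt n=\bar u/\sigma$. Apply Lemma 1 with $h=2$ to (3), and substitute $\tau=\tan t$. This gives
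$$D=\frac2\pi\int_0^\infty H(\tau)\sin\big(s\tau+\Theta(\tau)\big)\frac{d\tau}\tau,\qquad H(\tau)=\frac{\prod_m|P(ix_m\tau)|}{(1+\tau^2)^{\lfloor n/2\rfloor+1}}.$$
By Lemma 3, $|\Theta(\tau)|\le M(\lambda\tau)^{2r+1}$, and $H$ decreases from $1$ to $0$.

**The main term.** The sine integral satisfies $\operatorname{Si}(y)\ge\frac12\min\{1,y\}$ for $y\ge0$. Also, $H(n^{-1/2})\ge(1+1/n)^{-n/2-1}\ge e^{-5/6}$. With $\Theta$ replaced by zero, integration by parts turns the integral into
$$\frac2\pi\int_0^\infty\operatorname{Si}(s\tau)(-H'(\tau))\,d\tau\ge\frac{H(n^{-1/2})}\pi\min\Big\{1,\frac s{\sqrt n}\Big\}\ge\frac18\min\Big\{1,\frac{\bar u}\sigma\Big\}.$$

**The error term.** Restoring $\Theta$ changes this value by at most $\int_0^\infty H\min\{2,M(\lambda\tau)^{2r+1}\}\,d\tau/\tau$. Lemma 3 gives $H\le Q^{n/2}/\sqrt{1+\tau^2}$, where $Q=(1+\lambda^2\tau^2)/(1+\tau^2)$. We split the range into three parts.

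- On $[0,1]$ we have $Q\le e^{-3\tau^2/8}$. The contribution is at most
$$M\lambda^{2r+1}\int_0^\infty\tau^{2r}e^{-3n\tau^2/16}d\tau\le M\lambda^{2r+1}r^r\Big(\frac{16}{3rM}\Big)^{r+1/2}.$$
- On $[1,1/\lambda]$ we have $Q\le\min\{5/8,2/\tau^2\}$. Using the second bound for the factor $Q^{3r/2}$, the contribution is at most $M\lambda^{2r+1}3^r(5/8)^{r(M-3)/2}$.
- On $[1/\lambda,\infty)$ we have $Q\le\min\{5/8,2\lambda^2\}$. The contribution is at most $2\lambda(2\lambda^2)^r(5/8)^{r(M-2)/2}$.

Since $(5/8)^{M/2}=\mathcal O(M^{-2})$, the total is at most $\lambda\sqrt M(C\lambda^2/M)^r$ for an absolute $C$. Moreover, $\lambda\sqrt M=c\sqrt r/\sigma$. So (5) holds with $a=1/8$ and $\delta=c(C_1\lambda^2/M)^r$, for an absolute $C_1\ge1$.

Take $C_0=C_1^2$. Then $M\ge C_0\lambda^2$ implies $\delta\le c\lambda/\sqrt M\le\sigma/4$. Lemma 2 and $\lambda^2=rc^2/V$ complete the proof. ∎

### A.3 Proof of Theorem 3

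We first record a bound that is also used later. Let $h$ be the greatest common divisor of the differences in $\mathcal Z$. If a law on $\mathcal Z$ has all probabilities $\pi_z$ bounded below by a positive constant, its characteristic function satisfies
$$|\varphi(t)|^2=1-\sum_{z,z'}\pi_z\pi_{z'}\big(1-\cos((z-z')t)\big)\le e^{-t^2/C}\qquad(0\le t\le\pi/h).\tag{7}$$
Here $C$ depends only on $\mathcal Z$ and that constant.

Now let constants depend on $A/c$ and $B/c$. A corrected ternary vote with input mean $u$ has first and third moments $x=u/B$, and second moment $A/B+2x^2/3$. Its third cumulant is
$$x-3x\Big(\frac AB+\frac{2x^2}3\Big)+2x^3=\Big(1-\frac{3A}B\Big)x.$$
Assume $s=M\bar u/B\ge0$, and put $\psi(t)=t-(1-3A/B)t^3/6$. On a small fixed interval $[0,t_0]$, the function $\mathbb Ee^{itS}$ has argument $s\psi(t)+\mathcal O(Mt^5)$. Its modulus $R(t)$ lies between $e^{-CMt^2}$ and $e^{-Mt^2/C}$. Lemma 1 and (7) give
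$$D=\frac2\pi\int_0^{t_0}R(t)\sin(s\psi(t))\Lambda(t)\,dt+\mathcal O(M^{-3/2}).$$
We may assume $t/2\le\psi(t)\le2t$ on this interval. The inequality $\sin y\ge y-y^3/6$ then gives
$$D\ge \frac s{C\sqrt M}-C\Big(\frac s{\sqrt M}\Big)^3-CM^{-3/2}.$$
When $s/\sqrt M$ is below a small constant, the first term absorbs the second. Otherwise, the Berry–Esseen theorem bounds $D$ below by a positive constant for large $M$. Thus (5) holds with a constant $a$ and $\delta=\mathcal O(\sigma M^{-3/2})=\mathcal O(c/M^2)$, and Lemma 2 applies. ∎

### A.4 Proof of Theorem 4

Let the inputs be i.i.d. on $\{\pm c\}$ with mean $cu$, where now $u\in[-1,1]$. Write $\pi_z(u)$, $\varphi_u(t)$ and $\kappa_j(u)$ for the probabilities, characteristic function and cumulants of the vote. Each $\pi_z$ is a polynomial of degree at most $b$ with values in $[0,1]$ on $[-1,1]$. These polynomials therefore lie in a compact set. Each $\kappa_j$ is also a polynomial, and $G=(\kappa_1(1)-\kappa_1(-1))/2$.

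In this subsection, $C$ depends only on $(\mathcal Z,b,\gamma)$, and $a>0$ depends only on $r$. Both may change from line to line. For $|u|\le3/4$, regularity gives $\pi_z(u)\ge\gamma4^{-b}$, so (7) holds and $1/C\le\kappa_2(u)\le C$. On a fixed interval $[0,t_0]$, the Taylor remainders in $t$ of $\log\varphi_u(t)$ and its $u$-derivative are bounded uniformly over the compressors.

The first lemma explains where $r$ comes from.

**Lemma 4 (Obstruction).** Let $(\pi_z(u))_{z\in\mathcal Z}$ be polynomials of degree at most $b$ that form a distribution for $u\in[-1,1]$. Suppose that $\kappa_{2j+1}(u)=\psi_ju$ for $0\le j<r$, with $\psi_0=G\ne0$. Then $\kappa_{2r+1}$ has degree exactly $2r+1$, and its leading coefficient has absolute value at least $a|G|^{2r+1}$.

*Proof.* Put
$$\psi(t)=\sum_{j<r}\frac{\psi_jt^{2j+1}}{(2j+1)!},\qquad\kappa=\frac{\kappa_{2r+1}}{(2r+1)!},\qquad X(u,t)=e^{-u\psi(t)}\sum_z\pi_z(u)e^{tz}.$$
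Then $X(u,0)=1$, and the odd part of $\log X$ is $\kappa(u)t^{2r+1}+\mathcal O(t^{2r+3})$. As power series in $t$ whose coefficients are polynomials in $u$,
$$X(u,t)-X(u,-t)\equiv2\kappa(u)t^{2r+1}\pmod{t^{2r+2}}.\tag{8}$$

**Case 1: $r=b$.** Write $\partial=\partial/\partial u$. Since $\deg\pi_z\le r$, the operator $(\psi+\partial)^{r+1}$ annihilates $X(u,t)$, and $(\psi-\partial)^{r+1}$ annihilates $X(u,-t)$. Let
$$\mathcal H=\sum_{k=r+1}^{2r+1}\binom{2r+1}k(\psi-\partial)^k(\psi+\partial)^{2r+1-k}.$$
This operator annihilates $X(u,-t)$. The omitted terms of the binomial expansion of $(2\psi)^{2r+1}$ annihilate $X(u,t)$, so $\mathcal HX(u,t)=(2\psi)^{2r+1}X(u,t)$.

Apply $\mathcal H$ to (8) and compare coefficients of $t^{2r+1}$. Using $\sum_{k>r}(-1)^k\binom{2r+1}k=(-1)^{r+1}\binom{2r}r$, we obtain
$$(2G)^{2r+1}=2(-1)^{r+1}\binom{2r}r\,\partial^{2r+1}\kappa,$$
which proves the claim.

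**Case 2: $r=q-1$.** By the Vandermonde determinant, the span of the functions $e^{tz}$, $z\in\mathcal Z$, has a basis $e_l(t)=t^l+\mathcal O(t^{r+1})$ for $0\le l\le r$. Write $\sum_z\pi_z(u)e^{tz}=\sum_l\nu_l(u)e_l(t)$, where $\nu_0=1$.

For $0\le j,l\le r$, let $\mathbf H_{jl}(u)$ be the coefficient of $t^{2j+1}$ in $e_l(t)e^{-u\psi(t)}$. Equation (8) says that $\mathbf H\boldsymbol\nu=(0,\dots,0,\kappa)^\top$. Multiplying by the adjugate gives
$$\det\mathbf H=(-1)^r\kappa\det\mathbf H',\tag{9}$$
where $\mathbf H'$ omits row $r$ and column $0$.

The entry $\mathbf H_{jl}$ has degree at most $2j+1-l$ and vanishes if this number is negative. Its term of that degree is
$$\frac{(2j+1)_l}{(2j+1)!}(-Gu)^{2j+1-l},$$
where $(y)_l=y(y-1)\cdots(y-l+1)$. The determinant of $[(2j+1)_l]_{0\le j,l\le r}$ is the Vandermonde determinant of $1,3,\dots,2r+1$. Its minor with $j<r$ and $l\ge1$ is $\prod_{j<r}(2j+1)$ times a Vandermonde determinant. Both are nonzero.

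So the leading terms of $\det\mathbf H$ and $\det\mathbf H'$ are nonzero multiples of $(Gu)^{(r+1)(r+2)/2}$ and $(Gu)^{r(r-1)/2}$. The multipliers depend only on $r$, and the exponents differ by $2r+1$. The claim follows from (9). ∎

A *balanced population* is a list $u_1,\dots,u_M\in[-\frac12,\frac12]$ with sum zero. We only use cases where $h$ divides $M$ or the compressor is sign-symmetric. In either case, $S$ lies in $h\mathbb Z$ or $h/2+h\mathbb Z$, so Lemma 1 applies.

**Lemma 5 (From Drift to Error Floor).** Let a balanced population have drift $D$. Put $v=\frac1M\sum_m\kappa_2(u_m)$ and $\Gamma=\max_{|u|\le1}|\kappa_1'(u)|$. With $M$ workers, the compressor stalls at level
$$\frac{c\,|D|}{2\Gamma\sqrt{M/v}+C}.$$

*Proof.* Take $l(\boldsymbol w;\boldsymbol s)=c\|\boldsymbol w-\boldsymbol s\|_1$. Under $\mathcal D_m$, let the coordinates of $\boldsymbol s$ be independent and uniform on $\frac cL[-u_m-1,-u_m+1]$. This problem is convex and satisfies Assumptions 1–3. The coordinates evolve separately, so by rescaling we may take $d=c=L=1$.

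At the point $w$, the gradients of worker $m$ are signs with mean $u_m+w$, clipped to $[-1,1]$. Hence $F'$ is nondecreasing, and $F'(w)=w$ for $|w|\le1/2$.

Let $D(w)$ and $\Phi_w(t)$ be the drift and the characteristic function of $S$ at $w$. For a small fixed $w_1\le1/4$, and after decreasing $t_0$ if necessary,
$$|\partial_w\Phi_w(t)|\le M(\Gamma t+Ct^2)e^{-Mvt^2/4}\qquad(|w|\le w_1,\ 0\le t\le t_0).$$
On $[t_0,\pi/h]$, this derivative is at most $CMe^{-M/C}$ by (7). Lemma 1 thus gives $|D'(w)|\le\Gamma\sqrt{\pi M/v}+C$ for $|w|\le w_1$. Outside this interval, $|F'|\ge w_1$ and $|D(w)-D|\le2$. Therefore, for all $w$,
$$|D(w)-D|\le\big(2\Gamma\sqrt{M/v}+C\big)|F'(w)|.\tag{10}$$

Suppose that $D\ge0$, and start at $w^{(0)}=-1/2$. The other case is the mirror image. The sum of the server's first $T$ signs is $k=(w^{(0)}-w^{(T)})/\eta$. If $k>0$, the path has visited $k$ distinct points at or below $-1/2$ before time $T$. So on every path, $k\le2\sum_{j<T}|F'(w^{(j)})|$. Taking expectations and using (10),
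$$D-\big(2\Gamma\sqrt{M/v}+C\big)\mathcal E_T\le2\mathcal E_T.$$
Rearranging proves the lemma. ∎

It remains to find a population with large drift. Consider $\gamma$-regular compressors indexed by a sequence $N\to\infty$. Pass to a subsequence along which the polynomials $\pi_z$ converge, and mark limits with a star.

Let $n$ be the least index for which $\kappa^*_{2n+1}$ is not a constant multiple of $u$. Since $|G^*|\ge\gamma$, Lemma 4 gives $n\le r$. A *triple* consists of three workers with parameters $(x,x,-2x)$. The sum of their votes has cumulants
$$K_j=2\kappa_j(x)+\kappa_j(-2x).$$
Since $2+(-2)^k=0$ only for $k=1$, we can fix $x\in(0,1/4]$ with $K^*_{2n+1}\ne0$.

On a fixed interval, the maximum modulus of a polynomial of bounded degree is at least a constant times that of any coefficient. So if $n=r$, Lemma 4 lets us choose $x$ with
$$|K^*_{2r+1}|\ge a|G^*|^{2r+1}.\tag{11}$$
Define $\theta(t)=2\arg\varphi_x(t)+\arg\varphi_{-2x}(t)$ and
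$$\beta_N=\max_{j\le n}|K_{2j+1}|N^{1/2-j}\ge\big(|K^*_{2n+1}|-o(1)\big)N^{1/2-n}.\tag{12}$$

Call a sequence of balanced populations *simple* if each consists of $\ell$ triples and a possibly empty group whose total vote is symmetric about zero. We also require $N\le M\le2N$, $\ell/N\to\zeta>0$ and $\operatorname{Var}(S)/N\to y>0$. On $[0,t_0]$, the characteristic function of $S$ is then $R(t)e^{i\ell\theta(t)}$ with $R>0$. Put
$$I_k=\frac2\pi\int_0^{t_0}R(t)\sin^{2k+1}(\ell\theta(t))\Lambda(t)\,dt.$$
By Lemma 1 and (7), $D=I_0+\mathcal O(e^{-N/C})$.

**Lemma 6.** Along a further subsequence, one of the following holds.

(a) Every simple sequence has $\liminf|D|>0$.

(b) We have $n\ge1$, and the limits
$$\omega_j=\lim\frac{(-1)^jK_{2j+1}N^{1/2-j}}{(2j+1)!\,\beta_N}$$
define a nonzero polynomial $\omega(\tau)=\sum_{j\le n}\omega_j\tau^{2j+1}$. For every simple sequence and every $k\ge0$,
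$$\frac{I_k}{\beta_N^{2k+1}}\to\frac2\pi\zeta^{2k+1}J_k(y),\qquad J_k(y)=\int_0^\infty e^{-y\tau^2/2}\omega(\tau)^{2k+1}\frac{d\tau}\tau.$$

*Proof.* Suppose that $\beta_N$ stays away from zero along a subsequence. The terms with $j\ge1$ in (12) tend to zero, so $|K_1|\sqrt N$ stays away from zero. The same is then true of $|\mathbb ES|/\sqrt{\operatorname{Var}S}$, and the Berry–Esseen theorem gives (a).

Otherwise $\beta_N\to0$, which forces $n\ge1$. The ratios defining $\omega_j$ are bounded, and one of them has modulus at least $1/(2n+1)!$. So they converge along a subsequence, and $\omega\ne0$.

By (12), the Taylor remainder of $N\theta(\tau/\sqrt N)$ after order $2n+1$ is $\mathcal O(\beta_N\tau^{2n+3}/N)$. Hence $\ell\theta(\tau/\sqrt N)/\beta_N\to\zeta\omega(\tau)$. For $\tau\le t_0\sqrt N$, this ratio is $\mathcal O(\tau(1+\tau)^{2n+2})$. Also, $R(\tau/\sqrt N)$ tends to $e^{-y\tau^2/2}$ and is at most $e^{-\tau^2/C}$. Substituting $t=\tau/\sqrt N$ and using dominated convergence gives (b). ∎

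*Proof of Theorem 4.* If no threshold $N_0$ existed, there would be a sequence $N\to\infty$ of compressors for which the conclusion fails. We show that it holds along a subsequence, with a constant depending only on $r$.

Use populations of $M/3$ triples, where $M\in[N,2N]$ is a multiple of $3h$ and $M/N\to s\in[1,2]$. Then $v\to v^*=K_2^*/3$, $\zeta=s/3$ and $y=sv^*$. In case (b),
$$J_0(sv^*)=\sqrt{\frac\pi{2sv^*}}\ \sum_{j\le n}(2j-1)!!\,\omega_j\,(sv^*)^{-j}.\tag{13}$$
The sum is a nonzero polynomial in $1/s$ of degree at most $n\le r$. So we can choose $s$ such that $J_0(sv^*)\ne0$ and $|J_0(sv^*)|\ge a|\omega_n|(v^*)^{-n-1/2}$.

Suppose that case (a) holds, or that case (b) holds with $n<r$ or $\omega_n=0$. Then $|D|N^{r-1/2}\to\infty$. (If $\omega_n=0$, this uses $\beta_NN^{n-1/2}\to\infty$.) Since $c^2/V\le G^2/v\le C$, Lemma 5 gives the conclusion for large $N$, whatever $a_r$ is.

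In the remaining case, $n=r$ and $\omega_r\ne0$. Lemma 6 and (11) give
$$\liminf|D|N^{r-1/2}\ge a|K^*_{2r+1}|(v^*)^{-r-1/2}\ge a|G^*|^{2r+1}(v^*)^{-r-1/2}.$$
Here $\kappa_1^*(u)=G^*u$, so $\Gamma\to|G^*|$. For large $N$, Lemma 5 shows that the compressor stalls at a level of at least
$$a\,c\Big(\frac{G^2}{vN}\Big)^r\ge a\,c\Big(\frac{c^2}{VM}\Big)^r.$$
This completes the proof. ∎

### A.5 Proof of Theorem 5

Take any sequence of sign-symmetric $\gamma$-regular compressors indexed by $M=N\to\infty$, with the notation above. It suffices to find a subsequence along which they stall at a fixed positive multiple of $cM^{-e(r)}$. In case (a) of Lemma 6, Lemma 5 gives the exponent $1/2$. So assume case (b).

**General $r$.** For every nonzero odd polynomial $\omega$, some $J_k(y)$ is nonzero. To see this, assume that the leading coefficient is positive, so $\omega\ge-E$ on $(0,\infty)$ for some $E>0$. The negative part of $J_k$ is then $\mathcal O(E^{2k})$. An interval on which $\omega\ge2E$ contributes at least a constant times $(2E)^{2k}$, which dominates for large $k$.

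Rescale to $y=1$. By compactness of the unit sphere of odd polynomials of degree at most $2r+1$, there is a $\bar k=\bar k(r)\ge1$ such that some $k\le\bar k$ always works.

Let $\ell=\lfloor M/(6\bar k+3)\rfloor$. For $0\le j\le\bar k$, form a population with $(\bar k+1+j)\ell$ triples and $(\bar k-j)\ell$ mirrored triples $(-x,-x,2x)$. Give the remaining workers the parameter zero. By sign symmetry, these populations share the same modulus $R$, and their arguments are $(2j+1)\ell\theta$. The one with $j=0$ is simple.

The function $\sin^{2k+1}z$ is a linear combination of $\sin((2j+1)z)$ for $j\le k$. Hence $I_k$ is a fixed linear combination of the drifts of these populations, up to an exponentially small error. If $J_k(y)\ne0$, Lemma 6 and (12) show that one of the drifts has modulus $\Omega(M^{(2k+1)(1/2-n)})$. Lemma 5 then gives the exponent
$$n+k(2n-1).\tag{14}$$
In particular, we may take $e(r)=r+\bar k(r)(2r-1)$.

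**The case $r\le2$.** First suppose that $\kappa_2^*$ is not constant. Choose $x'\in(0,1/2]$ with $\kappa_2^*(x')\ne\kappa_2^*(0)$. Use $\lfloor M/6\rfloor$ triples and $\lfloor sM/4\rfloor$ pairs $(x',-x')$, with the remaining workers at zero. As $s$ ranges over $[0,1]$, the limit $y$ ranges over an interval. By (13), $J_0$ has finitely many zeros, so some $s$ has $J_0(y)\ne0$. This gives the exponent $n\le r$.

Now suppose that $\kappa_2^*$ is constant. Since $n\ge1$, we have $\kappa_1^*=G^*u$, so the second moment has degree two in $u$. This is impossible if $b=1$. It is also impossible if $q=2$, because the second moment is then an affine function of the first. Hence $r=2$.

If $n=2$, the third moment $\kappa_3^*+3\kappa_2^*\kappa_1^*+(\kappa_1^*)^3$ has degree three. This is impossible if $b=2$. It is also impossible if $q=3$, because the third moment is then an affine function of the first two. Hence $n=1$.

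After rescaling to $y=1$, we have $\omega(\tau)=\omega_0\tau+\omega_1\tau^3$. If $J_0=0$, then $\omega_0=-\omega_1\ne0$, and
$$J_1=\omega_1^3\int_0^\infty e^{-\tau^2/2}\tau^2(\tau^2-1)^3d\tau=\omega_1^3\sqrt{\frac\pi2}\,(105-45+9-1)\ne0.$$
So (14) applies with $n=1$ and $k\le1$, and the exponent is at most $2=r$. ∎
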